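# Scale-Free Conic Relaxations of Polynomial Optimization Problems: A Convergent DNN Hierarchy and the Optimal Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment cone relaxation of a polynomial optimization problem (POP) needs no bound on the variables, but it is not a semidefinite program (SDP) in general. We study SDP relaxations that reproduce every moment within a relative error $\epsilon$, uniformly over the nonnegative orthant. For every fixed finite set of monomials, a hierarchy of SDP or doubly nonnegative (DNN) relaxations, obtained by subdividing exponents into steps $1/(2\omega)$, has error $O((\log\omega)^{-4})$. If the set contains all monomials of degree at most four in three variables, every SDP relaxation with blocks of order at most $r$ has error $\Omega((\log r)^{-4})$, however many blocks it uses. For such sets the least block size is thus $\exp(\Theta(\epsilon^{-1/4}))$. For any $N$ monomials and any $\gamma>1$, block size $\exp(C\epsilon^{-\gamma})$ suffices, where $C$ depends only on $N$ and $\gamma$. Under a strict positivity condition at infinity, the associated Lagrangian-DNN relaxations of a feasible POP converge without a ball constraint.

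**Keywords.** Polynomial optimization problem, moment cone, Lagrangian-DNN relaxation, fractional exponents, semidefinite extension degree.

**AMS Classification.** 90C22, 90C23, 90C26, 14P10.

## 1 Introduction

Arima, Kim, Kojima and Toh [2] treated two kinds of relaxations of POPs in one conic framework. The moment cone (MC) relaxation, introduced in [1], is exact under mild conditions even for unbounded feasible regions, but it is intractable. Their Lagrangian-SDP hierarchy, based on Lasserre's [11], is tractable, but its convergence proof uses explicit bounds on the variables. For the problem

$$\zeta^*=\inf\{f^0(x)\mid x\in\mathbb R^n_+,\ f^k(x)=0\ (k=1,\dots,m)\},\tag{1}$$

they also suggested a DNN hierarchy, without a convergence guarantee. This raises the question of how well SDP or DNN cones can replace the moment cone when the magnitudes of the variables are unknown.

We measure the error so that it does not depend on the units of the variables. Let $\mathcal G\subset\mathbb Z^n_+$ be finite, and let $\mathbb M$ be the closed convex cone generated by the vectors $x^{\mathcal G}=(x^\alpha:\alpha\in\mathcal G)$, $x\in\mathbb R^n_+$. A convex cone $\mathbb K$ containing these vectors is an *$\epsilon$-relaxation* if

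$$\text{for every }y\in\mathbb K\text{ there is }z\in\mathbb M\text{ with }|z_\alpha-y_\alpha|\le\epsilon y_\alpha\quad(\alpha\in\mathcal G).\tag{2}$$

Dually, every nonnegative polynomial is certified after a relative change $\epsilon$ in each coefficient.

Our first aim is to construct such relaxations. We keep the Newton polytope fixed and refine the lattice of exponents inside it. Our second aim is to show that no SDP does essentially better. The *block size* of an SDP is the order of its largest semidefinite constraint. We prove the following.

- For every $\mathcal G$, the relaxation of order $\omega$ has error $O((\log\omega)^{-4})$ (Theorem 3.1).
- If $\mathcal G$ contains all monomials of degree at most four in three variables, every $\epsilon$-relaxation has block size $\exp(\Omega(\epsilon^{-1/4}))$ as $\epsilon\to0$ (Theorem 4.1). The hierarchy is then optimal up to the constant in the exponent.
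- For every $\gamma>1$, block size $\exp(C\epsilon^{-\gamma})$ suffices, where $C$ depends only on $\gamma$ and the number of monomials (Theorem 3.2).
- If (1) is feasible and satisfies a strict form of Condition (IV) of [2], the Lagrangian relaxations converge to $\zeta^*$ (Theorem 3.3).

Scheiderer [17] proved that moment cones generally have no exact SDP lift. Bodirsky, Kummer and Thom [7] related exact lifts to sums of squares (SOS) after a power substitution; theirs is the work closest to ours. The qualitative background for our hierarchy is that positive definite functions on $\mathbb Q^n_+$ are moment functions [5, Chapter 6]. These results give no error rates.

Averkov [3] bounded the block size of exact lifts from below. Such bounds do not extend to approximations of compact convex sets, since polytopes have block size one. The bounds in [10, 12] concern total size as the dimension grows. On a fixed cube, the worst-case rate $\Theta(\omega^{-4})$ for Lasserre's hierarchy was announced in [6]. Compared with that rate, our results show that uniformity over all scales costs one exponential.

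Section 2 collects notation and two known results. Section 3 constructs and analyzes the relaxations. Section 4 proves the lower bound.

## 2 Preliminaries

### 2.1 Notation and symbols

For a finite $\mathcal F\subset\mathbb Q^n$, let $\mathbb R[x,\mathcal F]$ be the space of functions $f=\sum_{\alpha\in\mathcal F}f_\alpha x^\alpha$ on the open orthant $\mathbb R^n_{++}$. We put $f^{\rm abs}=\sum|f_\alpha|x^\alpha$, and call $f$ an *$r$-nomial* if it has at most $r$ terms. The cone $\mathbb{SOS}[x,\mathcal F]$ of sums of squares from $\mathbb R[x,\mathcal F]$ is closed; after clearing denominators this follows from Lemma 2.3 of [2].

Polynomials are identified with their coefficient vectors. Thus $\mathbb M^*$ consists of the $f\in\mathbb R[x,\mathcal G]$ that are nonnegative on $\mathbb R^n_+$. We write $|\cdot|$ for the $\ell_1$ norm. The *spectrum* of a function $\psi$ is the support of its Fourier transform $\hat\psi(\xi)=\int\psi(t)e^{-i\xi\cdot t}dt$, taken in the sense of distributions.

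A cone has an *SDP lift of block size $r$* if it equals

$$\Pi\big((\mathbb S^{r_1}_+\times\dots\times\mathbb S^{r_l}_+)\cap\mathbb L\big),\qquad r_1,\dots,r_l\le r,\tag{3}$$

for a linear subspace $\mathbb L$ and a linear map $\Pi$. The finite number $l$ is unrestricted. The cones in Section 4.7 of [2] have this form.

### 2.2 Relaxations with a relative error

**Lemma 2.1.** *For $\epsilon>0$, property (2) is equivalent to (a) below. If $\epsilon<1$, it is also equivalent to (b).*

*(a) $f+\epsilon f^{\rm abs}\in\mathbb K^*$ for every $f\in\mathbb M^*$.*

*(b) $F\in\mathbb K^*$ for every $F\in\mathbb R[x,\mathcal G]$ with $F\ge\epsilon F^{\rm abs}$ on $\mathbb R^n_+$.*

*Proof.* Both (2) and (a) imply that every $y\in\mathbb K$ is nonnegative. By separation, the box $\{z:|z_\alpha-y_\alpha|\le\epsilon y_\alpha\}$ misses $\mathbb M$ exactly when some $f\in\mathbb M^*$ has a negative maximum on it. That maximum is $\langle f+\epsilon f^{\rm abs},y\rangle$. For $\epsilon<1$, the map $f\mapsto F=f+\epsilon f^{\rm abs}$ is bijective, and $F-\epsilon F^{\rm abs}=(1-\epsilon^2)f$. □

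### 2.3 Two results on sums of squares

The first is the refinement by Lerner and Morimoto of a theorem of Fefferman and Phong [8]. The second is due to Averkov and Scheiderer.

**Lemma 2.2.** [13, Theorem 3.1.1] *A nonnegative $G\in C^{3,1}(\mathbb R^q)$ with bounded fourth derivatives is a finite sum $\sum u_i^2$ of squares of $C^{1,1}$ functions satisfying*

$$\|\nabla^2u_i\|_\infty^2+\|\nabla(\nabla u_i\otimes\nabla^2u_i)\|_\infty\le C\|\nabla^4G\|_\infty.$$

*The constant $C$ and the number of squares depend only on $q$.*

**Lemma 2.3.** [4] *A univariate polynomial with at most $2k+1$ terms that is nonnegative on $\mathbb R_+$ is a sum of polynomials $t^jP(t)^2$ with $\deg P\le k$.*

## 3 A hierarchy of SDP and DNN relaxations with fractional exponents

### 3.1 Construction

For a positive integer $\omega$, let

$$\mathcal F_\omega=\tfrac12\operatorname{conv}\mathcal G\cap\tfrac1{2\omega}\mathbb Z^n,\qquad 
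\mathbb K_\omega=\big\{(X_{\alpha/2,\alpha/2}:\alpha\in\mathcal G)\mid X\in\mathbb S_+^{\mathcal F_\omega}\cap\mathbb L^{\mathcal F_\omega}\big\}.$$

As in [2], $\mathbb L^{\mathcal F}$ consists of the matrices whose entry $X_{\alpha\beta}$ depends only on $\alpha+\beta$. Requiring nonnegative entries as well gives the DNN version. Both cones contain every $x^{\mathcal G}$, so an error bound for $\mathbb K_\omega$ also holds for the smaller DNN cone.

A matrix $X$ as above is a linear functional $E$ on $\mathbb R[x,\mathcal F_\omega+\mathcal F_\omega]$ that is nonnegative on squares. Hence $F\in\mathbb K_\omega^*$ if and only if $F\in\mathbb{SOS}[x,\mathcal F_\omega]$.

**Example 3.1.** If $\mathcal G=\{0,1,2,3\}$, then $\mathcal F_1=\{0,\frac12,1,\frac32\}$, and $x(1-x)^2=(x^{1/2}-x^{3/2})^2\in\mathbb K_1^*$.

Fix such an $E$ and an $f\in\mathbb M^*$, with support $A$ of size $N$. We shall prove

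$$E[f]\ge-C(\log\omega)^{-4}E[f^{\rm abs}].\tag{4}$$

The plan is to extend $E$ to smooth functions of $\log x$, at a resolution of order $1/\log\omega$, and then to apply Lemma 2.2.

Write $f=\sum_{b\in A}\varsigma_bm_b$, where $m_b=|f_b|x^b$ and $\varsigma_b=\pm1$. We may assume that $q:=N-1\ge1$, that $E[f^{\rm abs}]=1$, and that $\omega$ is large. Positive constants $C,c$ may change from line to line. They depend only on $N$ in Sections 3.2 and 3.3, and only on $\mathcal G$ in Section 3.4. A quantity is *negligible* if it is $O(\omega^{-k})$ for every fixed $k$, with the same uniformity.

### 3.2 Logarithmic coordinates

For $a\in A$, *chart $a$* has the coordinates $s_b=\log(m_b/m_a)$, $b\ne a$, which we also number $s_1,\dots,s_q$. We regard them as independent coordinates on $\mathbb R^q$, so different charts are related by linear maps. The points arising from $x\in\mathbb R^n_{++}$ form an affine subspace $\mathcal V$. Its direction space $\mathcal V_0$ is rational and depends only on $A$ and $a$. Put

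$$p_b=\frac{m_b}{\sum_cm_c},\qquad g=\sum_b\varsigma_bp_b.$$

These functions of $s$ have bounded derivatives of every order, and $g\ge0$ on $\mathcal V$.

A *grid polynomial* is a real linear combination of functions $e^{\beta\cdot s}$ with $\beta\in\omega^{-1}\mathbb Z^q_+$. If all its exponents satisfy $|\beta|\le1$, we define $E_a[P]=E[m_aP(s(x))]$. This number is zero if $P$ vanishes on $\mathcal V$, and nonnegative if $P$ is the square of a grid polynomial. For $\beta\in\mathbb R^q_+$, let $W_\beta(s)=\prod_j(1+e^{\beta_js_j})$.

**Lemma 3.1.**

*(i) $0\le E_a[e^{\beta\cdot s}]\le1$ for every grid exponent with $|\beta|\le1$.*

*(ii) Let $P_j,Q_j$ be univariate grid polynomials with $|P_j|\le Q_j$, and let the largest exponents of the $Q_j$ sum to at most $1$. Then $|E_a[\prod P_j(s_j)]|\le E_a[\prod Q_j(s_j)]$.*

*(iii) If a grid polynomial satisfies $|P|\le W_\beta$ with $|\beta|\le7/8$, then $|E_a[P]|\le C\omega^q$.*

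*Proof.* (i) Consider $E[\prod m_b^{k_b/\omega}]$ for $k\in\mathbb Z_+^A$ with $|k|=\omega$. Squares of monomials and binomials show that it is nonnegative and convex along every edge direction of this simplex. Its maximum is therefore some $E[m_b]\le1$.

(ii) A nonnegative univariate grid polynomial is an even nonnegative polynomial in $e^{s/(2\omega)}$, hence an SOS. So $E_a$ is nonnegative on each product $\prod(Q_j\pm P_j)$. Now expand, using $2P_j=(Q_j+P_j)-(Q_j-P_j)$ and $2Q_j=(Q_j+P_j)+(Q_j-P_j)$.

(iii) Round $\beta$ up to the grid, at the cost of a constant factor. The exponents of $P$ in $s_j$ lie in $[0,\beta_j]$. For this univariate space, choose interpolation nodes whose determinant, weighted by $(1+e^{\beta_js})^{-1}$, is at least half its supremum in absolute value. By Cramer's rule, $P$ is a combination of at most $(\omega+1)^q$ products $\prod P_j(s_j)$ with $|P_j|\le2(1+e^{\beta_js_j})$. The coefficients are values of $P/W_\beta$. Apply (ii) and (i). □

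We say that $P$ *approximates $h$ with weight $W$* if $\sup|P-h|/W$ is negligible. Set

$$\nu=\frac{\lfloor\omega/(16q)\rfloor}{\omega},\qquad \Xi=\frac{\nu\log\omega}{100},\qquad R=\omega^{1/4},\qquad w(s)=1+e^{\nu s}.$$

The next proof is a quantitative form of the classical proof of the Müntz–Szász theorem.

**Lemma 3.2.** *Let $\psi$ be a fixed real Schwartz function with spectrum in $[-6,6]$. Uniformly for $|t|\le R$, the function $\psi(\Xi(s-t))$ is approximated with weight $w$ by a grid polynomial with exponents in $[0,\nu]$.*

*Proof.* Let $\mu$ be a signed measure with $\int w\,d|\mu|\le1$ that annihilates $e^{\alpha s}$ for all grid points $0<\alpha<\nu$. By the Hahn–Banach theorem, it suffices to show that $\int\psi(\Xi(s-t))\,d\mu$ is negligible.

The function $F(z)=\int e^{zs}d\mu$ is analytic and bounded by $1$ in the strip $0<\operatorname{Re}z<\nu$, and it vanishes at these points $\alpha$. The Blaschke factors of the strip are

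$$b_\alpha(z)=\frac{\sin(\pi(z-\alpha)/2\nu)}{\sin(\pi(z+\alpha)/2\nu)},\qquad 
1-|b_\alpha(\tau+i\xi)|^2\ge\sin\frac{\pi\tau}\nu\,\sin\frac{\pi\alpha}\nu\,e^{-\pi|\xi|/\nu}.$$

Since $|F|\le\prod|b_\alpha|$, we obtain $|F(1/R+i\xi)|\le\exp(-c\sqrt\omega)$ for $|\xi|\le7\Xi$.

Take a smooth compactly supported $\chi$ equal to $1$ on $[-1,1]$. Multiplying $\psi(\Xi(s-t))$ by $\chi((s-t)/R)$ changes it negligibly. Write the product as $e^{s/R}k(s)$. The factor $e^{-s/R}\chi((s-t)/R)$ is a bounded multiple of a fixed bump function, translated and dilated by $R$. Thus $\|\hat k\|_1\le C$, and the integral of $|\hat k|$ outside $[-7\Xi,7\Xi]$ is negligible. Consequently $\int e^{s/R}k\,d\mu=\frac1{2\pi}\int\hat k(\xi)F(1/R+i\xi)\,d\xi$ is negligible. □

### 3.3 Extending the moment functional

A function $h$ on $\mathbb R^q$, possibly depending on $\omega$, is *tame* if

$$|h|\le\omega^C,\qquad|\partial_jh(s)|\le\omega^Ce^{s_j/C}\quad(j=1,\dots,q).$$

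For example, each $p_b$ is tame. A tame function is *regular* if it is within negligible uniform distance of a bounded function with spectrum in $[-\Xi,\Xi]^q$.

Fix real even Schwartz functions $\psi_1,\psi_2$ with spectra in $[-3,3]$ and $[-1,1]$, such that $\hat\psi_1=1$ on $[-2,2]$ and $\psi_2(0)=1$. Put $V=\psi_1\psi_2$ and $U=(\psi_1^2+\psi_2^2)/2\ge|V|$. Then $\hat V$ equals $1$ on $[-1,1]$ and vanishes outside $[-4,4]$. Poisson summation gives the sampling formula

$$h(s)=\sum_{k\in\mathbb Z}h(k/\Xi)V(\Xi s-k)\tag{5}$$

for bounded $h$ with spectrum in $[-\Xi,\Xi]$.

By Lemma 3.2, for $|k|\le\Xi R$ there are grid polynomials $P_k,Q_k$ approximating $V(\Xi s-k)$ and $U(\Xi s-k)$ with weight $w$. After adding a negligible multiple of $w$ to $Q_k$, we have

$$|P_k|\le Q_k,\qquad 1+\sum_kQ_k\le Cw.\tag{6}$$

For a bounded univariate $h$, define

$$Jh=h(-R)+\sum_{|k|\le\Xi R}\big(h(k/\Xi)-h(-R)\big)P_k.$$

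In $q$ variables, let $J=J_1\cdots J_q$, where $J_j$ acts on $s_j$. Finally, put $L_a(h)=E_a[Jh]$. Then $L_a$ is linear and $L_a(1)=E[m_a]$.

**Lemma 3.3.**

*(i) $|L_a(h)|\le C\|h\|_\infty$. If $h$ vanishes on $\{s_j<T\}$ for some $j$ and $T\ge0$, then $|L_a(h)|\le C(e^{-\nu T}+\Xi^{-1})\|h\|_\infty$.*

*(ii) If $h$ is regular, then $Jh$ approximates $h$ with weight $\prod w(s_j)$.*

*(iii) If a grid polynomial $P$ approximates a regular $h$ with weight $W_\beta$, where $|\beta|\le3/4$, then $E_a[P]-L_a(h)$ is negligible.*

*Proof.* (i) The polynomial $Jh$ is a combination of products of the factors $1$ and $P_k(s_j)$, with coefficients at most $2^q\|h\|_\infty$ in absolute value. Apply Lemma 3.1(i),(ii) and (6). Under the additional assumption, only factors $P_k(s_j)$ with $k\ge\Xi T$ occur in that variable. Considering $s\le T-1$ and $s\ge T-1$ separately gives $\sum_{k\ge\Xi T}Q_k\le C(e^{-\nu T}+\Xi^{-1})w$.

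(ii) In one variable, (5) holds for $h-h(-R)$ up to a negligible error. The terms with $k<-\Xi R$ have negligible coefficients, by tameness. The sum over $k>\Xi R$ is negligible for $s\le R/2$, and is a negligible multiple of $w$ for $s\ge R/2$. In the remaining terms, replace $V(\Xi s-k)$ by $P_k$. In several variables, use (6) and $J-\mathrm{id}=\sum_jJ_1\cdots J_{j-1}(J_j-\mathrm{id})$.

(iii) Apply Lemma 3.1(iii) to $P-Jh$, using (ii) and $q\nu\le1/16$. □

We obtain regular functions by smoothing. For $B=\Xi/(16q)$ and $\beta\in[-1,1]^q$, let

$$\phi_\beta(t)=\prod_jB\psi_1(Bt_j)e^{\beta_jt_j-t_j^2},\qquad\phi=\phi_0.\tag{7}$$

These kernels have three properties.

- $\int|t|^ke^{|t|}|\phi_\beta(t)|\,dt=O(B^{-k})$ for each fixed $k$.
- Up to negligible errors, $\phi_\beta$ has integral $1$ and each fixed moment of positive order is $0$.
- $\phi_\beta$ is within negligible $L^1$ distance of a function with spectrum in $[-4B,4B]^q$.

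The first follows by scaling. The others follow because $\hat\psi_1$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$, while the Fourier transform of the Gaussian factor has tails $O(e^{-cB^2})$ beyond $B$.

Consequently $h*\phi_\beta$ is regular whenever $h$ is tame. Taylor's formula gives

$$\|h*\phi_\beta-h\|_\infty\le C_k\Xi^{-k}\|h\|_{C^k}.\tag{8}$$

We also have $e^{\beta\cdot s}(h*\phi)=(e^{\beta\cdot s}h)*\phi_\beta$.

Now let $\beta$ be a grid exponent with $|\beta|\le2/3$, and let $0<\tau\le1$. Suppose that $h$ and $h'=\tau e^{\beta\cdot s}h$ are tame and that $\|h'\|_{C^4}\le C$. Then $\tau e^{\beta\cdot s}J(h*\phi)$ approximates the regular function $h'*\phi_\beta$ with a weight allowed in Lemma 3.3(iii). By that lemma and (8),

$$L_a(h')=E_a\big[\tau e^{\beta\cdot s}J(h*\phi)\big]+O(\Xi^{-4}).\tag{9}$$

**Lemma 3.4.** $E[f]=\sum_{a\in A}L_a(g)+O(\Xi^{-4})$.

*Proof.* We have $E[f]=\sum_{a,b}\varsigma_bL_b(p_a)$. It therefore suffices to prove $L_b(p_a)=L_a(p_b)+O(\Xi^{-4})$ for $a\ne b$.

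Let $s,s'$ be the coordinates of charts $a,b$, so that $s'_a=-s_b$ and $s'_c=s_c-s_b$. Put $\theta=\lfloor\omega/2\rfloor/\omega$ and $H=p_a^\theta p_b^{1-\theta}$. Then $H$ is tame in chart $b$, and

$$p_a=e^{(1-\theta)s'_a}H,\qquad p_b=e^{\theta s_b}H.$$

Form $P=J(H*\phi)$ in chart $b$. By (9),

$$L_b(p_a)=E[m_a^{1-\theta}m_b^\theta P]+O(\Xi^{-4}).$$

Since $\theta\ge q\nu$, the function $e^{\theta s_b}P$ is a grid polynomial in chart $a$, and the expectation above is $E_a[e^{\theta s_b}P]$. This polynomial approximates $e^{\theta s_b}(H*\phi)$ with a weight $W_\beta(s)$, where $|\beta|\le\theta+q\nu<3/4$. The latter function is the convolution of $p_b$ with a kernel (7) in the coordinates $s'$. It is regular in chart $a$ because $4qB\le\Xi$, and it differs from $p_b$ by $O(\Xi^{-4})$. Lemma 3.3 completes the proof. □

### 3.4 The rate of convergence

Fix a chart and write $L=L_a$. We separate the terms of $f$ that are much smaller than $m_a$ from the others. Choose smooth $\chi_\pm\ge0$ with $\chi_+^2+\chi_-^2=1$, $\chi_+=0$ on $(-\infty,0]$ and $\chi_-=0$ on $[1,\infty)$. For $\sigma\subset\{1,\dots,q\}$, put

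$$\chi_\sigma(s)=\prod_{j\in\sigma}\chi_+(s_j+\Xi)\prod_{j\notin\sigma}\chi_-(s_j+\Xi).$$

These functions are tame, since $e^\Xi\le\omega$, and $\sum_\sigma\chi_\sigma^2=1$. We write $s_\sigma=(s_j:j\in\sigma)$.

**Lemma 3.5.** *If $G=G(s_\sigma)\ge0$ everywhere and $\|G\|_{C^4}\le C$, then $L(\chi_\sigma^2G)\ge-C\Xi^{-4}$.*

*Proof.* Write $G=\sum u_i^2$ by Lemma 2.2, and let $u$ be one of the $u_i$. Both $u$ and $\nabla^2u$ are bounded, hence so is $\nabla u$. For fixed $s$ and almost every $t$,

$$u(s-t)=u(s)-\nabla u(s)\cdot t+D(t),\qquad D(t)=\int_0^1(1-v)\,t^T\nabla^2u(s-vt)\,t\,dv=O(|t|^2).$$

In the product $(\nabla u(s)\cdot t)D(t)$, replace $\nabla u(s)$ by $\nabla u(s-vt)$ under the integral, and use that $\nabla u\otimes\nabla^2u$ is Lipschitz. This shows that the product is a cubic form in $t$ plus $O(|t|^4)$. By the moment properties of $\phi$, both $u^2*\phi$ and $(u*\phi)^2$ equal

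$$u(s)^2+2u(s)\int D(t)\phi(t)\,dt+O(\Xi^{-4}).$$

Together with (8), this gives $\chi_\sigma^2G=\sum h_i^2+O(\Xi^{-4})$ uniformly, where $h_i=(\chi_\sigma*\phi)(u_i*\phi)$.

Each $h_i$ is tame, since $u_i$ depends only on $s_\sigma$ and $|\chi_\sigma*\phi|\le C\omega\min(1,e^{s_j})$ for $j\in\sigma$. As $16B\le\Xi$, both $h_i$ and $h_i^2$ are regular. By Lemma 3.3, $L(h_i^2)$ differs negligibly from $E_a[(Jh_i)^2]\ge0$. Part (i) of that lemma bounds the remainder. □

The function $g$ is known to be nonnegative only on $\mathcal V$, so we also need the equations of $\mathcal V$. A *relation* is an identity $\kappa\cdot s=\ell(s_\sigma)$ on $\mathcal V$ with the following properties.

- The vector $\kappa\ge0$ is supported outside $\sigma$, and $\ell$ is affine.
- The coefficients of the variables on both sides lie in $\omega^{-1}\mathbb Z$. Their absolute values sum to at most $1/2$, and the nonzero ones are at least $1/C$.

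An identity with the first property and with rational linear coefficients depending only on $A,a,\sigma$ becomes a relation after multiplication by a suitable number in $[1/C,1]$.

**Lemma 3.6.** *For every relation and every $k=k(s_\sigma)$ with $\|k\|_{C^4}\le C$,*

$$L\Big(\chi_\sigma^2\,k\,\frac{e^{\kappa\cdot s}-e^\ell}{1+e^\ell}\Big)=O(\Xi^{-4}).$$

*Proof.* Separating the positive and negative coefficients of $\ell$, write $e^\ell=\mu_2/\mu_1$. Here $\mu_1,\mu_2$ are grid monomials in $s_\sigma$ with positive coefficients, the larger of which is $1$. On the support of $\chi_\sigma$ we have $\mu_1+\mu_2\ge e^{-\Xi}$. Thus $h=\chi_\sigma^2k/(\mu_1+\mu_2)$ is tame.

The functions $e^{\kappa\cdot s}\mu_1h$ and $\mu_2h$ are tame and have bounded $C^4$ norms. By (9), the quantity in the lemma is

$$E_a\big[(e^{\kappa\cdot s}\mu_1-\mu_2)J(h*\phi)\big]+O(\Xi^{-4}).$$

The polynomial in brackets vanishes on $\mathcal V$. □

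**Theorem 3.1.** *For every finite $\mathcal G\subset\mathbb Z^n_+$ there is a constant $C$ such that, for all $\omega\ge2$, the cone $\mathbb K_\omega$ and its DNN version are $\epsilon$-relaxations with $\epsilon=C(\log\omega)^{-4}$. In particular, if $f\in\mathbb R[x,\mathcal G]$ is nonnegative on $\mathbb R^n_+$, then $(f+\epsilon f^{\rm abs})(x_1^{2\omega},\dots,x_n^{2\omega})$ is an SOS of polynomials.*

*Proof.* Small $\omega$ are covered by increasing $C$, since Lemma 2.1(a) is trivial for $\epsilon\ge1$. By Lemma 3.4, inequality (4) follows if $L(\chi_\sigma^2g)\ge-C\Xi^{-4}$ for each chart and each $\sigma$. Put

$$g_\sigma=\frac{\varsigma_a+\sum_{j\in\sigma}\varsigma_je^{s_j}}{1+\sum_{j\in\sigma}e^{s_j}},\qquad\text{so that}\qquad|g-g_\sigma|\le2\sum_{j\notin\sigma}e^{s_j}.\tag{10}$$

Then $\chi_\sigma^2(g-g_\sigma)=O(e^{-\Xi})$, and we may replace $g$ by $g_\sigma$.

We first make $g_\sigma$ nonnegative on the projection $\mathcal V_\sigma$ of $\mathcal V$ to the coordinates $s_\sigma$. For $v\in\mathcal V_\sigma$, let

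$$M(v)=\inf\Big\{\max_{j\notin\sigma}s_j\;\Big|\;s\in\mathcal V,\ s_\sigma=v\Big\},$$

where an empty maximum is $-\infty$. By (10), $g_\sigma(v)\ge-2q\min(1,e^{M(v)})$.

Consider the rational polytope of probability vectors supported outside $\sigma$ and orthogonal to $\{z\in\mathcal V_0:z_\sigma=0\}$. Let $\pi^i$ be its vertices. Linear programming duality gives $M(v)=\max_i\pi^i\cdot s$ for any $s\in\mathcal V$ above $v$. On $\mathcal V$, each $\pi^i\cdot s$ is an affine function of $s_\sigma$. Scaling by numbers in $[1/C,1]$ gives relations $\kappa^i\cdot s=\ell_i(s_\sigma)$ with $|\kappa^i|\ge1/C$. For a maximizing $i$, we have $\min(1,e^{M})\le2e^{\ell_i}/(1+e^{\ell_i})$. Hence

$$G_0=g_\sigma+4q\sum_i\frac{e^{\ell_i}}{1+e^{\ell_i}}\ge0\quad\text{on }\mathcal V_\sigma.$$

On the support of $\chi_\sigma$, we have $e^{\kappa^i\cdot s}=O(e^{-c\Xi})$. Lemma 3.6 with $k=1$ therefore gives $L(\chi_\sigma^2(G_0-g_\sigma))=O(\Xi^{-4})$.

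Next, write $\mathcal V_\sigma$ as the graph of affine functions $s_j=A_j(s_{\sigma_0})$, $j\in\sigma\setminus\sigma_0$, with rational linear parts. Substituting them into $G_0$ gives a function $G$ that is nonnegative everywhere and has bounded derivatives of every order.

Substituting one at a time gives $G_0-G=\sum_jD_j$, where $D_j$ has bounded derivatives and vanishes on the hyperplane $s_j=A_j$. Scale this equation to a relation $0=\ell$. By Hadamard's lemma near the hyperplane, $k=D_j/\tanh(\ell/2)$ has bounded $C^4$ norm. Lemma 3.6 gives $L(\chi_\sigma^2D_j)=O(\Xi^{-4})$.

Thus $L(\chi_\sigma^2g)=L(\chi_\sigma^2G)+O(\Xi^{-4})$, and Lemma 3.5 applies. The magnitudes of the coefficients of $f$ enter only the constant terms of $\ell_i$ and $A_j$, so they affect none of the derivative bounds. Since $\mathcal G$ has finitely many subsets, (4) holds uniformly. Lemma 2.1 completes the proof. □

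### 3.5 Block sizes independent of the degree

The matrices defining $\mathbb K_\omega$ grow with the degree and with $n$. If we use many blocks, their order can be made to depend only on the number of monomials and the accuracy.

**Theorem 3.2.** *For every $N$ and $\gamma>1$ there is a constant $C$ with the following property. Every $\mathcal G$ with at most $N$ elements has, for each $0<\epsilon<1$, an $\epsilon$-relaxation with an SDP lift of block size at most $\exp(C\epsilon^{-\gamma})$.*

*Proof.* Constants in this proof depend only on $N$ and $\gamma$. For all $A\subset\mathcal G$ and all charts, intersect $\{\kappa\in\mathcal V_0^\perp:|\kappa|\le1/2\}$ with each orthant. Let $M$ be a multiple of $\omega$ that clears the denominators of all vertices of these polytopes. Define $\mathbb K$ like $\mathbb K_M$, but require only the principal submatrices of order at most $r=(\omega+1)^N$ to be positive semidefinite. Thus $E$ is nonnegative on squares of $r$-nomials from $\mathbb R[x,\mathcal F_M]$.

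Sections 3.2 and 3.3 use only squares of forms of degree $\omega$ in the $m_b^{1/(2\omega)}$, so they remain valid. By Lemma 2.3, Lemma 3.1(ii) also holds for exponents in $M^{-1}\mathbb Z_+$, provided each $Q_j\pm P_j$ has at most $2\omega+1$ terms.

Put $\Delta=\Xi^{-1/\gamma}$ and $T=\nu^{-1}\log\Xi$. By Lemmas 2.1 and 3.4, it suffices to prove $L_a(g)\ge-C\Delta$. Below, $\rho$ denotes quantities that are $O(\Xi^{-k})$ for every fixed $k$.

Cover $\mathbb R$ by $(-\infty,-T]$, $[T,\infty)$ and $O(T/\Delta)$ overlapping closed intervals of length $\Delta$ inside $[-T-1,T+1]$. Choose smooth functions $\chi_I$ supported in these intervals, with $\sum\chi_I^2=1$ and $k$th derivatives $O(\Delta^{-k})$. By (8) and Lemma 3.3, the polynomials $P_I=(J(\chi_I*\phi))^2$ satisfy $|P_I-\chi_I^2|\le\rho w^2$. For a box $I=\prod I_j$, put $\chi_I=\prod\chi_{I_j}$ and $P_I=\prod P_{I_j}$. Then

$$0\le\mu_I:=E_a[P_I]=L_a(\chi_I^2)+O(\rho).$$

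By Lemma 3.3(i), the boxes having a factor $[T,\infty)$ together contribute $O(\Xi^{-1})$ to $L_a(g)$. On every other box, $g$ differs by $O(\Delta)$ from one of its values $g_I$, because $|\partial_jg|\le2\min(1,e^{s_j})$. Summing over these other boxes gives

$$L_a(g)=\sum_Ig_I\mu_I+O(\Delta),\qquad\sum_I\mu_I\le C.$$

If $I$ is within $\ell_\infty$ distance $\Delta$ of $\mathcal V$, then $g_I\ge-C\Delta$. There are at most $\Xi^C$ boxes, so it remains to prove $\mu_I=O(\rho)$ when the distance is larger.

For such a box, separation gives $\kappa\in\mathcal V_0^\perp$ with $|\kappa|\le1/2$ and

$$\kappa\cdot v-\max_{s\in I}\kappa\cdot s\ge\Delta/2\qquad(v\in\mathcal V).$$

The left side is finite and linear in $\kappa$ on a suitable orthant. We may therefore take $\kappa$ to be one of the vertices used to define $M$. Let $t$ be a vertex of $I$ attaining the maximum, and put $e_j=e^{|\kappa_j|(s_j-t_j)}$. On $I_j$, we have $e_j\le1$ if $\kappa_j\ge0$, and $e_j\ge1$ otherwise. In the respective cases,

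$$P_{I_j}e_j\le P_{I_j}+\rho(1+e^{\beta_js_j}),\qquad P_{I_j}\le P_{I_j}e_j+\rho(1+e^{\beta_js_j}),$$

for a grid exponent $\beta_j\le|\kappa_j|+3\nu$. The extended Lemma 3.1(ii) gives

$$\mu_I+\rho\ \ge\ E_a\Big[P_I\prod_{\kappa_j\ge0}e_j\Big]\ \ge\ e^{\Delta/2}E_a\Big[P_I\prod_{\kappa_j<0}e_j\Big]\ \ge\ e^{\Delta/2}(\mu_I-\rho).$$

The middle inequality holds because the ratio of the two products on $\mathcal V$ is a constant at least $e^{\Delta/2}$. Hence $\mu_I=O(\rho)$. □

### 3.6 Lagrangian-DNN relaxations of POP (1)

Let $h=\sum_k(f^k)^2$, and let $\mathcal G$ consist of $0$ and the supports of $f^0$ and $h$. Let $D\ge1$ be the largest degree in $\mathcal G$, and let $\bar f^0,\bar h$ be the homogeneous parts of degree $D$. We assume a strict form of Condition (IV) of [2], which allows an unbounded feasible region.

**Condition (C)** POP (1) is feasible, and $\bar f^0(x)>0$ whenever $0\ne x\in\mathbb R^n_+$ and $\bar h(x)=0$.

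Using $\mathbb K_\omega$ or its DNN version, define

$$\eta_\omega(\lambda)=\sup\{y_0\mid f^0+\lambda h-y_0\in\mathbb K_\omega^*\},\qquad\eta(\lambda)=\inf_{x\ge0}\,(f^0+\lambda h).$$

**Theorem 3.3.** *Under Condition (C), $\eta_\omega(\lambda)\to\zeta^*$ as $\lambda,\omega\to\infty$. There are $\lambda_0$ and $C$, depending on the POP, such that*

$$0\le\eta(\lambda)-\eta_\omega(\lambda)\le C\lambda(\log\omega)^{-4}$$

*whenever $\lambda\ge\lambda_0$ and the right side is less than $1$.*

*Proof.* By compactness, $\bar f^0+\lambda_0\bar h$ is positive on the unit simplex for some $\lambda_0\ge1$. Hence $f^0+\lambda h\ge c\sum_{\alpha\in\mathcal G}x^\alpha-C$ for $\lambda\ge\lambda_0$. The minimizers remain bounded and their limit points as $\lambda\to\infty$ are feasible, so $\eta(\lambda)\uparrow\zeta^*$.

Let $F=f^0+\lambda h-\eta(\lambda)\ge0$. The same bound gives $(F+t)^{\rm abs}\le C\lambda(F+1)$ for $0\le t\le1$. Take $t=C\lambda\epsilon$, with $\epsilon$ from Theorem 3.1. Then $F+t\ge t(F+1)\ge\epsilon(F+t)^{\rm abs}$, and Lemma 2.1(b) gives the estimate.

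The support of each $f^k$ lies in half the Newton polytope of $h$ [15]. Thus $h\in\mathbb K_\omega^*$, and $\eta_\omega$ is nondecreasing in $\lambda$. The joint limit follows. □

## 4 A lower bound for all SDP relaxations

### 4.1 Reducing SDP lifts to squares with few terms

The use of Hahn series below follows [7]. The link between block size and a rank over a real closed field is due to Scheiderer [18], and Reznick [16] used scaling to rule out uniform denominators. We need an explicit count of the terms in each square.

**Lemma 4.1.** *Let $\mathbb K$ contain all $x^{\mathcal G}$, $x\ge0$, and have an SDP lift of block size $r$. Suppose that $F_t(x)=F(x_1/t_1,\dots,x_n/t_n)$ belongs to $\mathbb K^*$ for every $t\in\mathbb R^n_{++}$. Then $F$ is a finite sum of squares of $r$-nomials.*

*Proof.* Passing to a face in (3), we may assume that $\mathbb L$ contains a positive definite point. This does not increase the block size. By conic duality, for every $t>0$ there are block diagonal matrices $V,Z$ such that

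$$VV^T\in\mathbb L,\qquad\Pi(VV^T)=t^{\mathcal G},\qquad\langle F_t,\Pi X\rangle=\langle ZZ^T,X\rangle\quad(X\in\mathbb L).$$

By Tarski's transfer principle, this also holds over the real closed field of Hahn series $\sum c_\alpha t^\alpha$, whose supports are well-ordered subsets of the lexicographically ordered group $\mathbb Q^n$. Apply it to the formal variables $t_1,\dots,t_n$.

For $x\in\mathbb R^n_{++}$, the map $S_x(\sum c_\alpha t^\alpha)=\sum c_\alpha x^\alpha t^\alpha$ is a field automorphism fixing $\mathbb R$. Taking $X=S_x(VV^T)$ gives

$$F(x)=\sum_{i,j}\big(Z^TS_xV\big)_{ij}^2.$$

Leading terms of squares cannot cancel. So no entry contains a power $t^\alpha$ with $\alpha<0$, and $F(x)$ is the sum of the squares of their constant terms.

Each entry has the form $\sum_{k=1}^rz_kS_x(v_k)$. Form the array of coefficients $M(\beta,\alpha)=\sum_kz_{k,\beta}v_{k,\alpha}$, which has rank at most $r$. The coefficient of $t^\xi$ in the entry is the finite sum $\sum_\alpha M(\xi-\alpha,\alpha)x^\alpha$. For $\xi<0$ it vanishes for all $x$. Hence $M(\beta,\alpha)=0$ whenever $\alpha+\beta<0$.

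Let $\alpha_1<\dots<\alpha_d$ be the exponents of $x$ in the constant term. The matrix $(M(-\alpha_i,\alpha_j))$ is triangular with nonzero diagonal. Therefore $d\le r$. □

### 4.2 A derivative bound for exponential sums

An exponential sum with $r$ bounded real exponents can vary only on scales of order at least $1/\log r$, in the following sense. A similar logarithm occurs in the Markov inequality for polynomials with weight $e^{-|t|}$ [14].

**Lemma 4.2.** *Fix an integer $d\ge1$. Let $r\ge2$ and $B=4\log r$. There is a function $K\ge0$ with*

$$\int K(t)(B^{-1}+|t|)^de^{|t|}dt\le C_dB$$

*such that $|g^{(d+1)}(0)|\le\int K|g|$ for every $g(t)=\sum_{j=1}^rc_je^{a_jt}$ with all $a_j\in[-1,1]$.*

*Proof.* Let $\phi(t)=B\psi_1(Bt)e^{-t^2}$, with $\psi_1$ as in Section 3.3, and put

$$\Phi(z)=\int\phi(t)e^{zt}dt=\frac1{2\sqrt\pi}\int\hat\psi_1(\xi/B)e^{(z+i\xi)^2/4}d\xi.$$

In the strip $|\operatorname{Re}z|\le2$, we have $|\Phi|\le C$, and $|1-\Phi|\le Ce^{-cB^2}$ when $|\operatorname{Im}z|\le B$. Define

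$$H(z)=\prod_{j=1}^r\Big(1-\frac{\cos(a_j/2)}{\cos(z/2)}\Big).$$

In the strip, $\operatorname{Re}\cos(z/2)\ge\cos1>1/2$, so each factor has modulus at most $1$. Hence $|1-H|\le\min(2,Cre^{-|\operatorname{Im}z|/2})$.

The analytic function $\Theta=z^{d+1}(1-\Phi)(1-H)$ thus has, on each vertical line of the strip, an $L^1$ norm at most

$$CB^{d+2}e^{-cB^2}+Cre^{-B/4}\le C.$$

Fourier inversion and a shift of contour give $\Theta(z)=\int K_1(t)e^{zt}dt$ for $|\operatorname{Re}z|<2$, where $|K_1(t)|\le Ce^{-2|t|}$.

Since $H(a_j)=0$, we have $a_j^{d+1}=a_j^{d+1}\Phi(a_j)+\Theta(a_j)$. Therefore

$$g^{(d+1)}(0)=\int\big((-1)^{d+1}\phi^{(d+1)}+K_1\big)g.$$

Take $K=|\phi^{(d+1)}|+Ce^{-2|t|}$. It does not depend on $g$, and its integral bound follows by scaling. □

### 4.3 The optimal block size

As in [17], the obstruction is a polynomial that is not an SOS, placed at a small scale.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose that an $\epsilon$-relaxation has an SDP lift of block size $r\ge2$.*

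*(i) If $\mathcal G$ contains all monomials of degree at most $4$ in three variables, then $\epsilon\ge c(\log r)^{-4}$.*

*(ii) If $\mathcal G$ contains all monomials of degree at most $6$ in two variables, then $\epsilon\ge c(\log r)^{-6}$.*

*Proof.* Let $d=2$ in case (i) and $d=3$ in case (ii). By Hilbert's theorem [9], there is a nonnegative polynomial $p$ of degree $2d$ in the given variables that is not an SOS. Let $B=4\log r$ and $\delta=\kappa/B$, where the constant $0<\kappa\le1$ is chosen below. We may assume $\epsilon\le\delta^{2d}$, since otherwise the conclusion holds. Put

$$f(x)=\delta^{2d}p\big((x-\mathbf1)/\delta\big),\qquad F=f+\epsilon f^{\rm abs}.$$

The coefficients of $f$ are bounded independently of $\delta$. The operation $f\mapsto f^{\rm abs}$ commutes with positive scalings. By Lemmas 2.1 and 4.1, $F$ is therefore a sum of squares of $r$-nomials.

Set any other variables to $1$ and substitute $x_j=e^{u_j/d}$. We obtain $F(e^{u/d})=\|g(u)\|_2^2$, where each component of $g$ is an exponential sum with at most $r$ terms. The definition of $F$ gives

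$$\|g(u)\|_2\le C(\delta+\|u\|_\infty)^de^{\|u\|_\infty}.\tag{11}$$

Fix $\theta$ with $\|\theta\|_\infty\le1$. By (11), each component of $s\mapsto g(s\theta)$ has its exponents in $[-1,1]$, once equal exponents are merged. Apply Lemma 4.2 to translates of these components. Minkowski's inequality and (11) give, for $|s|\le\delta$,

$$\Big\|\frac{d^{d+1}}{ds^{d+1}}g(s\theta)\Big\|_2\le\int K(t)\,\|g((s+t)\theta)\|_2\,dt\le CB.$$

Let $T$ be the Taylor polynomial of $g$ of degree $d$ at $0$. Then

$$\delta^{-d}\|g(\delta\theta)-T(\delta\theta)\|_2\le CB\delta=C\kappa,\qquad\delta^{-d}\|g(\delta\theta)\|_2\le C.$$

Moreover, $\delta^{-2d}F(e^{\delta\theta/d})=p(\theta/d)+O(\delta+\epsilon\delta^{-2d})$. Consequently,

$$\sup_{\|\theta\|_\infty\le1}\Big|\,p(\theta/d)-\|\delta^{-d}T(\delta\theta)\|_2^2\,\Big|\le C(\kappa+\epsilon\delta^{-2d}).$$

The cone of SOS polynomials of degree at most $2d$ is closed and does not contain $p(\theta/d)$. The left side is therefore at least a positive constant. For a sufficiently small constant $\kappa$, we obtain $\epsilon\ge c\delta^{2d}$. □

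**Corollary 4.1.** *Fix a finite $\mathcal G$ containing all monomials of degree at most $4$ in three variables. As $\epsilon\to0$, the least block size of an SDP lift of an $\epsilon$-relaxation is $\exp(\Theta(\epsilon^{-1/4}))$. The SDP and DNN hierarchies of Section 3.1 both have error $\Theta((\log\omega)^{-4})$.*

*Proof.* Both hierarchies have block size $|\mathcal F_\omega|=O(\omega^n)$. Combine Theorems 3.1 and 4.1. □

## 5 Concluding remarks

Every moment cone over the nonnegative orthant can be replaced by an SDP or DNN cone with any prescribed relative accuracy, without bounds on the variables. Already for quartics in three variables, this requires a block of order $\exp(\Omega(\epsilon^{-1/4}))$, and no decomposition into many small blocks avoids it. The proof of the lower bound uses only the rescalings of one polynomial for each $\epsilon$ and $r$. It does not apply when the cone is chosen with knowledge of the scale, as when a ball constraint is added.

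Three questions remain open here. The lower bound does not cover quadratic supports, that is, the completely positive cone. For block sizes independent of the degree, our bounds place the best exponent of $1/\epsilon$ between $1/4$ and $1$ once $N$ is large enough to include all ternary monomials of degree at most four. Finally, we have not studied a version of the hierarchy that exploits chordal sparsity as in [2].
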